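# The price of independence in dependent tail-free processes

Claude

*Autonomous unpublished manuscript*

SUMMARY

Dependent tail-free processes reduce density regression to independent binary regressions. We determine what this independence costs when $q$ predictors have a density bounded above and below on a cube, the response lies in an interval, and the log conditional density has Hölder smoothness $s$. If all nodes of the dyadic tree are independent, the best possible posterior contraction rate in the supremum norm is $(n^{-1}\log n)^{\min\{s/(2s+q+1),\,1/3\}}$, up to a factor $\log n$ when $s=q+1$. One prior attains this rate without knowledge of $s$. Each predictor thus raises by one the smoothness that such a tree can exploit. If only the levels of the tree are independent, the limit disappears: one prior attains the minimax rate for every $s>0$ and, when $q\ge1$, is simultaneously minimax for the conditional quantile curves. Both priors are weakly consistent at every conditional distribution.

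*Some key words*: Bayesian nonparametrics; Density regression; Growth curve; Polya tree; Posterior contraction; Supremum norm.

## 1. INTRODUCTION

Suppose that independent pairs $(x_i,y_i)$ $(i=1,\ldots,n)$ are observed, where $x_i$ contains $q$ predictors and the response $y_i$ has conditional distribution $G_{x_i}$. In growth studies, one fitted model is expected to describe both the conditional densities and the percentile curves, at all ages. Jara & Hanson (2011) proposed splitting the response space recursively and modelling each splitting probability as a transformed Gaussian process in $x$. Trippa et al. (2011) gave a related construction with beta marginals. These priors extend the tail-free processes of Freedman (1963), Fabius (1964) and Ferguson (1974). For a fixed partition, their posteriors factorize into binary regressions.

The natural question is whether a prior with this factorization can learn as quickly as one without it. Adaptive rates for density regression are known for kernel mixtures (Norets & Pati, 2017) and series priors (Shen & Ghosal, 2016; Norets & Stenborg Petterson, 2026), under integrated losses. For trees without predictors, Castillo (2017) obtained minimax supremum-norm rates for Hölder smoothness $s\le1$. Castillo & Mismer (2021) made these rates adaptive, and remarked that the restriction to $s\le1$ seems hard to remove within their construction. It also appears for optional Polya trees (Castillo & Randrianarisoa, 2022). Higher smoothness has been reached by leaving the tail-free class. Randrianarisoa (2022) aggregated shifted trees and obtained Hellinger rates that are optimal up to logarithms. Naulet (2022) used wavelet series for the log density and obtained adaptive supremum-norm rates up to the regularity of the wavelets, with an extra logarithm at low smoothness.

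We answer the question for whole classes of priors, and the answer depends on which splitting probabilities are independent. When all of them are, as in Jara & Hanson (2011), the minimax rate is attainable for $s<q+1$ and unattainable for $s>q+1$. The familiar limit $s=1$ is the case $q=0$. When only different levels of the tree are independent, as in the classical definition of tail-freeness, the minimax rate is attainable for all $s$. The priors that attain these rates are conditionally Gaussian, depend on neither $n$ nor $s$, and lose no logarithmic factor except possibly for independent nodes at $s=q+1$. These results assume that the predictor density and the conditional density are bounded above and below. Outside that setting, we show that any prior has a tail-free version which retains its prior-mass Hellinger rate up to a factor $(\log n)^{1/2}$, provided that histograms approximate the truth at some polynomial rate.

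## 2. TWO CLASSES OF DEPENDENT TAIL-FREE PROCESSES

### 2·1. *Independent levels and independent nodes*

Let $\mathcal X=(0,1]^q$, which is a single point if $q=0$, and put $d=q+1$. Responses lie in $(0,1]$. A real response is first transformed by a fixed centring distribution function, and our assumptions then refer to the transformed response.

Let $E=\{0,1\}$. A string $\epsilon\in E^{j-1}$ is a node at level $j\ge1$. It labels a left-open dyadic interval $B_\epsilon$ of length $2^{1-j}$, with midpoint $t_\epsilon$, left half $B_{\epsilon0}$ and right half $B_{\epsilon1}$. A family $\{G_x\}$ is specified by jointly measurable random functions $Y_{\epsilon0}(x)=1-Y_{\epsilon1}(x)$ through
$$G_x(B_{\varepsilon_1\cdots\varepsilon_J})=\prod_{j=1}^JY_{\varepsilon_1\cdots\varepsilon_j}(x).$$

DEFINITION 1. *A prior is level-independent if the collections $\{Y_{\epsilon0}(\cdot):\epsilon\in E^{j-1}\}$ $(j=1,2,\ldots)$ are mutually independent. It is node-independent if all the functions $Y_{\epsilon0}(\cdot)$ are mutually independent.*

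Polya trees are node-independent. So are the general and linear processes of Jara & Hanson (2011), once the centring and precision parameters are fixed.

Given the data $\mathcal D$, we use the standard version of the posterior. Levels, or nodes, remain independent, and node $\epsilon$ contributes the likelihood
$$\prod_{i:\,y_i\in B_{\epsilon0}}Y_{\epsilon0}(x_i)\prod_{i:\,y_i\in B_{\epsilon1}}Y_{\epsilon1}(x_i).$$
A factor whose marginal likelihood vanishes is left equal to its prior.

### 2·2. *Patch processes*

We treat the position $t_\epsilon$ of a node as an additional predictor. A dyadic cube $S\subseteq(0,1]^d$ of depth $l\ge0$ is a product of left-open dyadic intervals of length $2^{-l}$. Its centre is $u_S$.

DEFINITION 2. *Fix a level $j$ and a degree $m\in\{0,1,\ldots,\infty\}$. Independently for each dyadic cube $S$, of depth $l$, declare $S$ active with probability $\pi_S=4^{-2j-(d+1)l}$ and draw the Gaussian process*
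$$W_S(u)=\sum_{|\nu|\le m}Z_{S\nu}\{2^{l/2}(u-u_S)\}^\nu\qquad(u\in S),$$
*where $\nu$ is a multi-index and the $Z_{S\nu}$ are independent standard normal variables. The patch function $\eta(u)$ equals $W_S(u)$ for the smallest active cube $S$ containing $u$, and equals zero if there is none.*

DEFINITION 3. *Let $h$ be the logistic function. The level patch process sets $Y_{\epsilon0}(x)=h\{\eta_j(x,t_\epsilon)\}$ for $\epsilon\in E^{j-1}$, with independent patch functions $\eta_1,\eta_2,\ldots$. The node patch process uses an independent copy of $\eta_j$ for each node at level $j$.*

For a given $m$, the two processes assign the same law to each $Y_{\epsilon0}(\cdot)$ and differ only in their dependence. In both, the expected total number of active cubes is finite. Hence only finitely many splits differ from $1/2$, every $G_x$ has a density $g(\cdot\mid x)$, and the posterior of §2·1 is the one given by Bayes's formula.

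A patch can correct $\eta$ on a small cube without changing it elsewhere, at a prior cost that is polynomial in the size of the cube. Partitions into dyadic cubes with subcubes removed were used in approximation theory by Cohen et al. (1999). Dependence within the levels of a Polya tree was used by Nieto-Barajas & Müller (2012).

From now on the $x_i$ have law $Q$, the true conditional distributions are $G_x^0$, and $G_x(y)$ denotes a distribution function. The following extension of the classical consistency of tail-free priors is proved in Appendix D.

PROPOSITION 1. *For either patch process, any $m$, any $Q$, any Markov kernel $G^0$ and any $\alpha>0$, almost surely*
$$\Pi\left\{\int\!\!\int_0^1|G_x(y)-G_x^0(y)|\,dy\,Q(dx)>\alpha\ \Big|\ \mathcal D\right\}\to0.$$

## 3. POSTERIOR CONTRACTION

### 3·1. *Smoothness classes*

A function has $C^s$ norm at most $L$ if its derivatives of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. For $s,L>0$, let $\mathcal H(s,L)$ consist of the pairs $(Q,g^0)$ such that:

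(i) $Q$ has a density with values in $[e^{-L},e^L]$;

(ii) $\log g^0(y\mid x)$ extends to a function on $\mathbb R^d$ with $C^s$ norm at most $L$.

Put $\lambda=n^{-1}\log n$. The norm $\|\cdot\|_\infty$ is taken over both $x$ and $y$, and $\|g-g^0\|_\infty=\infty$ if $G$ has no density. We say that a loss $\ell$ contracts at rate $r_n$ on a class if $E\,\Pi(\ell>Mr_n\mid\mathcal D)\to0$ uniformly on that class, for some constant $M$.

No procedure improves on the rate $\lambda^{s/(2s+q+1)}$ for $\|g-g^0\|_\infty$ on $\mathcal H(s,L)$. When $q\ge1$, none improves on $\lambda^{s/(2s+q)}$ for conditional distribution or quantile functions. These bounds are of the kind established by Stone (1982), and the argument is recalled in Appendix C.

### 3·2. *Independent nodes*

The next theorem gives the best rate within the node-independent class. Its two parts are proved in Appendices B and C.

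THEOREM 1. *Let $q\ge0$, $s>0$, $L>0$ and*
$$r_n=\lambda^{\min\{s/(2s+q+1),\ 1/3\}}.$$

*(i) Under the node patch process of any finite degree $m\ge q+1$, the loss $\|g-g^0\|_\infty$ contracts on $\mathcal H(s,L)$ at rate $r_n$ if $s\ne q+1$, and at rate $r_n\log n$ if $s=q+1$.*

*(ii) There is $c>0$ such that every sequence of node-independent priors $\Pi_n$, possibly depending on $s$, $L$ and $x_1,\ldots,x_n$, satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal H(s,L)}E\,\Pi_n(\|g-g^0\|_\infty>cr_n\mid\mathcal D)\ge1/2.$$

For example, with two predictors a node-independent prior is minimax for twice differentiable densities, although it draws histograms in $y$ and shares no information between nodes.

The reason is that, for $s>1$, the true logit at level $j$ is approximately $-2^{-j}\partial_y\log g^0(t_\epsilon\mid x)$. It is small but remains smooth in $x$, so a deep node can recover it by averaging over a wide range of predictor values. The same trade between resolutions in different coordinates underlies tensor-product wavelet estimation (Neumann, 2000). The gain ends when the node averages over all of $\mathcal X$. It then has about $n2^{-j}$ observations with which to detect a signal of size $2^{-j}$, and this produces the exponent $1/3$.

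### 3·3. *Independent levels*

The true logit is also smooth in $t_\epsilon$, and a level-independent prior can use this. The following theorem is proved in Appendix B.

THEOREM 2. *Under the level patch process with $m=\infty$, for every $q\ge0$, $s>0$ and $L>0$, the loss $\|g-g^0\|_\infty$ contracts on $\mathcal H(s,L)$ at the minimax rate $\lambda^{s/(2s+q+1)}$.*

Tail-freeness therefore imposes no limit on smoothness, even without predictors. The limit met by Polya trees comes from independence within levels.

### 3·4. *Tail-free versions of arbitrary priors*

Level independence is also inexpensive beyond Hölder classes. Let $\Pi$ be any prior on conditional densities, with an arbitrary predictor space. Draw $g_1,g_2,\ldots$ independently from $\Pi$ and then hold them fixed. Let $k_1,k_2,\ldots$ be independent, with $\mathrm{pr}(k_j=k)=4^{-j}(k+1)^{-4}$ for $k\ge1$ and the remaining mass at zero.

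Define $\Pi^*$ by copying the splits at level $j$ from $g_{k_j}$. The value $1/2$ is used when $k_j=0$ or a split is undefined. The prior $\Pi^*$ is level-independent.

Write $\mathrm{KL}$ for the Kullback–Leibler divergence and $H^2$ for the squared Hellinger distance, both integrated with respect to $Q$. Let $\bar g_J$ be the histogram of $g$ on $2^J$ equal intervals. The next proposition is proved in Appendix D, using the summability device of Barron & Cover (1991) and Walker (2004).

PROPOSITION 2. *(i) Suppose that $n\gamma_n^2\ge\log n$, that $\Pi\{\mathrm{KL}(g^0,g)\le\gamma_n^2\}\ge\exp(-n\gamma_n^2)$, and that $\mathrm{KL}(g^0,\bar g^0_J)=O(2^{-\alpha J})$ for some $\alpha>0$. Then, for almost every sequence $(g_k)$ and every $M_n\to\infty$,*
$$E\,\Pi^*\{H(g,g^0)>M_n\gamma_n(\log n)^{1/2}\mid\mathcal D\}\to0.$$

*(ii) Let $q=0$ and $g_\theta(y)\propto e^{\theta y}$. There is $c>0$ such that every sequence of level-independent priors satisfies*
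$$\liminf_{n\to\infty}\ \sup_{0\le\theta\le2}E_\theta\,\Pi_n\{H(g,g_\theta)>c\lambda^{1/2}\mid\mathcal D\}>0.$$

The assumption on $\Pi$ in part (i) is a form of the prior mass condition of Ghosal et al. (2000). Part (ii) shows that level independence does have a cost in parametric models, where it can rule out the rate $n^{-1/2}$.

## 4. APPLICATION TO GROWTH CURVES

Percentile curves can be estimated faster than conditional densities, but this requires a narrower window in $x$. Under a tail-free prior each level selects its own window. Coarse levels govern the percentiles and fine levels govern the density, so one posterior can be optimal for both. This is a conditional analogue of the plug-in property of Bickel & Ritov (2003).

Let $\mathcal H_x(s,L)\supseteq\mathcal H(s,L)$ be defined by requiring the $C^s$ bound only for the functions $x\mapsto\log g^0(y\mid x)$, for each $y$. The following theorem is proved in Appendix B.

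THEOREM 3. *Let $q\ge1$ and $L>0$. The loss*
$$\sup_{x,y}|G_x(y)-G^0_x(y)|+\sup_x\sup_{0<p<1}|G_x^{-1}(p)-(G^0_x)^{-1}(p)|$$
*contracts at the minimax rate $\lambda^{s/(2s+q)}$:*

*(i) on $\mathcal H(s,L)$ for every $s>0$, under the level patch process with $m=\infty$;*

*(ii) on $\mathcal H_x(s,L)$ for every finite $s\in(0,m+1]$, under the node patch process of degree $m\le\infty$.*

Thus the limitation in Theorem 1 does not affect percentile curves. For these, independent nodes suffice and no smoothness in the response is needed.

## 5. DISCUSSION

Theorem 2 also covers a response with $p$ coordinates and a log conditional density in $C^s$. Factorize the density into $p$ univariate conditional densities, each having the earlier coordinates as extra predictors, and give them independent level patch processes. Each factor belongs to some $\mathcal H(s,L')$ and the posteriors are independent. The product therefore contracts at rate $\lambda^{s/(2s+q+p)}$.

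Several questions remain. Theorem 1 leaves a logarithmic gap at $s=q+1$. Its lower bound does not cover mixtures over centring or precision parameters, because these make the nodes dependent. The patch processes are Gaussian only conditionally on the active cubes and, unlike the processes of Jara & Hanson (2011), are only piecewise continuous in $x$. We have not studied posterior simulation or the coverage of credible bands.

## APPENDIX A

### *A local bound for one binary regression*

In Appendices A and B, $n$ is large and $C$ denotes constants that do not depend on $n$, the level, the node, the cube or the member of the class. Here we assume only condition (i) of §3·1 and $|\log g^0|\le L$.

Consider one factor of the posterior at level $j$. Let $T=\{t_\epsilon:\epsilon\in E^{j-1}\}$ for the level process, and let $T$ be a single such midpoint for the node process. If $y_i\in B_\epsilon$ with $\epsilon\in E^{j-1}$, put $U_i=(x_i,t_\epsilon)$ and let $b_i$ indicate that $y_i\in B_{\epsilon0}$. The factor is the posterior of a patch function $\eta$ in the logistic regression of $b_i$ on $U_i$, using the observations with $U_i\in\mathcal X\times T$. The true logit satisfies $|\eta^0|\le2L$.

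Let $\mu$ be the product of Lebesgue measure on $\mathcal X$ and mass $2^{1-j}$ at each point of $T$. On $\mathcal X\times T$, the law of $U_i$ has $\mu$-density between $e^{-2L}$ and $e^{2L}$. A cube $S$ of depth $l$ that meets $\mathcal X\times T$ has
$$\mu(S)=2^{-ql-\min(l,j-1)}\ \text{ (level process)},\qquad\mu(S)=2^{-ql-j+1}\ \text{ (node process)}.\tag{A1}$$
Write $\|f\|_S$ for the supremum of $|f|$ on $S\cap(\mathcal X\times T)$. Summing over depths gives, for every cube $R$,
$$\sum_{S\subseteq R}\pi_S^{1/2}=2\pi_R^{1/2},\qquad\sum_{S\subseteq R}\pi_S\le2\pi_R\le1/8.\tag{A2}$$

Let $\mathcal L_S(\eta)$ be the likelihood ratio of $\eta$ to $\eta^0$ for the observations in $S\cap(\mathcal X\times T)$. It has mean one. Its logarithm changes by at most $nz$ when $\eta$ changes uniformly by at most $z$. The Bernoulli affinity and chi-squared divergence give, for some $c_1>0$,
$$E\,\mathcal L_S(\eta)^{1/2}\le\exp\left\{-c_1n\int_S\min(1,|\eta-\eta^0|^2)\,d\mu\right\},\tag{A3}$$
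$$E\,\mathcal L_S(\eta)^{-1}\le\exp\{Cn\mu(S)\|\eta-\eta^0\|_S^2\}\qquad(\|\eta\|_S\le2L+1).\tag{A4}$$

Let $\omega_S$ collect the prior variables attached to $S$ and its subcubes. Let $V_S$ be the patch of the smallest active cube strictly containing $S$, or zero if there is none. On $S$, the function $\eta$ is determined by $(\omega_S,V_S)$. Outside $S$, it does not involve $\omega_S$.

Let $F$ be an event, and let $X$ and $X'$ depend only on the data. Suppose that
$$\int_F\mathcal L_S\,d\Pi(\omega_S)\le X,\qquad\int\mathcal L_S\,d\Pi(\omega_S)\ge1/X'$$
for all values of the remaining prior variables that are compatible with $F$. Conditioning on those variables gives $\Pi(F\mid\mathcal D)\le\min(1,XX')$. By the Cauchy–Schwarz inequality,
$$E\,\Pi(F\mid\mathcal D)\le\{E(X^p)\,E(X'^{\,p})\}^{1/2}\qquad(0<p\le1).\tag{A5}$$

LEMMA 1. *Fix $0<c<1$ and $A\ge1$. Let $R$ be a cube of depth $l$ with $\mu(R)>0$, and put $\delta=\{\lambda/\mu(R)\}^{1/2}$. Suppose that:*

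*(a) $n^c\le2^{j+l}\le n^A$ and $\delta\le n^{-c}$, and also $2^l\ge n^c$ if $m=\infty$;*

*(b) $\|\eta^0-P\|_R\le A\delta$ for a polynomial $P$ in $u-u_R$ of degree at most $\min(m,A)$, with coefficients bounded by $A$.*

*Then there are $M$ and $n_0$, depending only on $c,A,L,m$ and $q$, such that for $n\ge n_0$,*
$$E\,\Pi(\|\eta-\eta^0\|_R>M\delta\mid\mathcal D)\le2^{-j-dl}n^{-c/2}.$$

*Proof.* Call an event negligible if its expected posterior probability is at most $n^{-dA-1}$. By (a), this is of smaller order than the required bound.

*Step 1: reduction to polynomials.* Let $\Omega$ be the event that $|Z_{S\nu}|\le n(1+|\nu|)$ for all active $S$ and all $\nu$. Then $\Pi(\Omega^c)\le Ce^{-n^2/2}$. The likelihood is at most one. By (A2), the event that no cube is active contributes at least $2^{-n-1}$ to the marginal likelihood. Hence $\Omega^c$ is negligible.

Take $r=m$ if $m<\infty$, and otherwise take an integer $r\ge\max(A,6/c)$. For $S\subseteq R$, let $\mathcal W_S$ be the set of functions on $S$ that are bounded by $n^2$ and lie uniformly within $1/n$ of a polynomial of degree at most $r$. It has a uniform $2/n$-net with at most $n^C$ elements.

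On $\Omega$, the patch of any active $S'\supseteq S$ restricts to a member of $\mathcal W_S$. This is immediate for $m<\infty$. For $m=\infty$, let $S'$ and $S$ have depths $l'$ and $l''$. The series $W_{S'}$ is holomorphic and bounded by $Cn$ on the polydisc of radius $(3/4)2^{-l'/2}$ about $u_{S'}$. This contains the polydisc of radius $2^{-l''/2}/4$ about $u_S$. By Cauchy's estimate, the Taylor term of order $\nu$ at $u_S$ is bounded on $S$ by $Cn(2n^{-c/2})^{|\nu|}$. The terms with $|\nu|>r$ therefore sum to at most $1/(2n)$.

*Step 2: few active cubes and small integrated error.* Consider the event that $R$ is active, none of its proper subcubes is active, and $|W_R-P|\le1/n$ on $R$. For the last requirement it suffices that the coefficients of order at most $r$ lie within $n^{-2}$ of prescribed values in $[-A,A]$, and that the others satisfy the bounds defining $\Omega$. By (a), the event has prior probability at least $n^{-C}$. We may therefore use $X'=n^C/\mathcal L_R(P)$ in (A5) with $S=R$. By (A4) and (b), $E(X')\le n^C$.

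Let $B$ be the event that more than $N$ subcubes of $R$ are active, or that some active subcube has depth greater than $l+N\log_2n$. Summing activation probabilities gives
$$\Pi(B)\le(2\pi_R)^N+n^{-N}\le2n^{-cN}.$$
For $F=\Omega\cap B$, take
$$X=e^2\sum_V\int_B\mathcal L_R(\omega_R,V)\,d\Pi(\omega_R),$$
where $V$ ranges over the net of $\mathcal W_R$ and replaces $V_R$. Then $E(X)\le n^{C-cN}$, with $C$ independent of $N$. By (A5) with $p=1$, we can fix $N$ so that $\Omega\cap B$ is negligible.

On $\Omega\setminus B$, the restriction of $\eta$ to $R$ is specified by at most $N$ cubes, chosen from at most $2n^{dN}$, and at most $N+1$ functions from the classes $\mathcal W_S$. These restrictions are thus covered by $n^C$ uniform balls of radius $2/n$. From each ball choose, if possible, one function that violates
$$\int_R\min(1,|\eta-\eta^0|^2)\,d\mu\le M_1\lambda.\tag{A6}$$
Let $X$ be $e^4$ times the sum of their likelihood ratios. By (A3), $E(X^{1/2})\le n^{C-c_1M_1}$. By (A5) with $p=1/2$, we can fix $M_1$ so that failure of (A6) on $\Omega\setminus B$ is negligible.

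*Step 3: from integrated to uniform error.* There is $C_r$ such that
$$\mu(S)\|f\|_S^2\le C_r\int_Sf^2\,d\mu$$
for every cube $S$ with $\mu(S)>0$ and every polynomial $f$ of degree at most $r$. To see this, rescale $S$ to the unit cube. The normalized measure becomes Lebesgue measure times the uniform law on $K$ equally spaced points. For bounded $K$, use equivalence of norms on each slice. For large $K$, use equivalence of norms on the cube, since the Riemann sum of $f^2$ has error at most $C\sup f^2/K$.

Because $\min(1,f^2)\ge f^2\min(1,\|f\|_S^{-2})$, it follows that
$$\mu(S)\min(1,\|f\|_S^2)\le2C_r\int_{S\setminus D}\min(1,f^2)\,d\mu\quad\text{whenever }\mu(D)\le\frac{\mu(S)}{2C_r}.\tag{A7}$$

Work on $\Omega\setminus B$ and assume (A6). Let $k$ be an integer with $N2^{-k}\le1/(2C_r)$, to be fixed in Step 4. If $q=0$ and $R$ contains fewer than $2^{(N+1)k}$ points of $T$, then (A6) already gives $\|\eta-\eta^0\|_R^2\le M_12^{(N+1)k}\delta^2$. In all other cases, the measure of a cube at least halves in each of the first $(N+1)k$ generations below $R$.

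One of the $N+1$ ranges of depths $(l+ik,\,l+(i+1)k]$ $(i=0,\ldots,N)$ contains no active subcube of $R$. Fix such an $i$, and let $R'\subseteq R$ have depth $l+ik$ and positive measure. Let $V$ be the patch of the smallest active cube containing $R'$, or zero if there is none. Each active proper subcube of $R'$ has measure at most $2^{-k}\mu(R')$, and $\eta=V$ on the rest of $R'$.

By Step 1 and (b), $V-\eta^0$ is within $(A+1)\delta$ of a polynomial of degree at most $r$ in the norm $\|\cdot\|_{R'}$. Apply (A7) to this polynomial, with $D$ the union of the active proper subcubes. Using (A6), $\mu(R')\delta^2\le\lambda$ and $\lambda/\mu(R')\le2^{dNk}\delta^2\to0$, we obtain
$$\|V-\eta^0\|_{R'}^2\le M_2\lambda/\mu(R')\le M_22^{dNk}\delta^2\le1,\tag{A8}$$
where $M_2$ does not depend on $k$.

Suppose that $\|\eta-\eta^0\|_R^2>M_22^{dNk}\delta^2$. Then some such $R'$ has an active proper subcube of positive measure. Let $S$ be a maximal one, so that $V_S=V$. By (A8), the following event occurs, with $\tau=M_22^{-k}$:
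$$F_S=\{S\text{ is active},\ V_S\in\mathcal W_S,\ \|V_S-\eta^0\|_S^2\le\kappa_S\},\qquad\kappa_S=\min\{1,\tau\lambda/\mu(S)\}.$$

*Step 4: unnecessary patches are unlikely.* We compare activating $S$ with leaving it and all its subcubes inactive. This is the kind of odds comparison used for spike-and-slab priors by Hoffmann et al. (2015). In (A5) take $X=\int_{\{S\text{ active}\}}\mathcal L_S\,d\Pi(\omega_S)$, which does not involve $V_S$ and has mean $\pi_S$. By (A2), the full integral is at least $\mathcal L_S(V_S)/2$.

Let $n_S$ be the number of observations in $S\cap(\mathcal X\times T)$. For these, put $\xi_i=b_i-h\{\eta^0(U_i)\}$ and $v_i=(V_S-\eta^0)(U_i)$. Let $\mathcal V\subseteq\mathbb R^{n_S}$ be spanned by the evaluations of $\eta^0$ and of the polynomials of degree at most $r$. Let $\xi'$ be the orthogonal projection of $\xi$ on $\mathcal V$.

On $F_S$, the vector $v$ is within $1/n$ of a member of $\mathcal V$ in every coordinate. Since $h'\le1/4$, we have, with Euclidean norms,
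$$-\log\mathcal L_S(V_S)\le|\xi^{\mathrm T}v|+|v|^2/8\le|\xi'|(|v|+1)+1+|v|^2/8\le2+|\xi'|^2+n_S\kappa_S.$$
We may therefore take $X'=2\exp(2+|\xi'|^2+n_S\kappa_S)$.

Condition on the $U_i$, and let $\zeta$ be an independent standard Gaussian vector in $\mathcal V$. Hoeffding's lemma gives
$$E\,e^{|\xi'|^2}=E\exp(2^{1/2}\xi^{\mathrm T}\zeta)\le E\,e^{|\zeta|^2/4}=2^{\dim\mathcal V/2}\le C.$$
Also, $n_S$ is binomial and $\kappa_S\le1$, so $E\exp(n_S\kappa_S)\le\exp\{Cn\mu(S)\kappa_S\}\le n^{C\tau}$. These constants do not depend on $k$. By (A5), (A2) and (a),
$$\sum_{S\subseteq R,\ \mu(S)>0}E\,\Pi(F_S\mid\mathcal D)\le Cn^{C\tau}\pi_R^{1/2}\le C\,2^{-j-dl}n^{C\tau-c}.$$
Fixing $k$ so large that $C\tau\le c/4$ completes the proof. $\square$

## APPENDIX B

### *Proofs of the upper bounds*

*Approximation.* Put $a=\min(s,1)$. For a member of $\mathcal H(s,L)$, let $f$ be the extension of $\log g^0$. The true logit at level $j$ is
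$$\eta_j^0(x,t)=f_j(x,t-2^{-j})-f_j(x,t),\qquad f_j(x,t)=\log\int_0^1\exp\{f(x,t+2^{-j}z)\}\,dz.$$
The functions $f_j$ have bounded $C^s$ norms. Hence so do the $\eta_j^0$, and $|\eta_j^0|\le C2^{-aj}$. If $s>1$, writing the difference as an integral of $\partial_tf_j$ shows that $\eta_j^0$ has $C^{s-1}$ norm at most $C2^{-j}$.

On any cube $R$ of depth $l$, there is consequently a polynomial $P$ of degree less than $s$, with bounded coefficients, such that
$$\|\eta_j^0-P\|_R\le C2^{-ls}\min\{1,2^{a(l-j)}\}.\tag{B1}$$
For $l\ge j$, use Taylor's theorem in $C^s$. For $l<j$, use Taylor's theorem in $C^{s-1}$ if $s>1$, and $P=0$ otherwise.

*Deep levels.* Apply (A5) to the unit cube, with $F$ the event that some cube is active, $X=\int_F\mathcal L\,d\Pi$ and $X'=2/\mathcal L(0)$. By (A2) and (A4), each factor at level $j$ satisfies
$$E\,\Pi(\eta\not\equiv0\mid\mathcal D)\le2\cdot4^{-j}\exp\{Cn\,\mu(\mathcal X\times T)\,4^{-aj}\}.\tag{B2}$$

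*From logits to distributions.* Let $\Delta_j$ be the supremum of the logit error over all $x$ and all nodes at level $j$. Both $\log h$ and $\log(1-h)$ are Lipschitz with constant one. If all splits beyond level $J$ equal $1/2$, then on $\mathcal H(s,L)$,
$$\|\log g-\log g^0\|_\infty\le\sum_{j\le J}\Delta_j+C2^{-aJ}.\tag{B3}$$
If we assume only that $|\log g^0|\le L$ and $\sum_{j\le J}\Delta_j\le1$, then
$$\sup_{x,y}|G_x(y)-G_x^0(y)|\le C\sum_{j\le J}2^{-j}\Delta_j+C2^{-J}.\tag{B4}$$

To prove (B4), pass from $\bar g_J^0$ to $\bar g_J$ by replacing one level at a time. All intermediate densities are bounded by $C$. Replacing level $j$ preserves the masses of the dyadic intervals of length $2^{1-j}$ and changes the density by at most $C\Delta_j$. It therefore changes the distribution function by at most $C2^{-j}\Delta_j$. Finally, $G_x$ and $G_x^0$ differ from the distribution functions of their histograms by at most $C2^{-J}$.

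Since $g^0\ge e^{-L}$, the quantile error is at most $e^L$ times the left side of (B4).

*Use of Lemma 1.* For each $j\le J=O(\log n)$ we shall choose a depth $l$ satisfying the conditions of Lemma 1, with $c$ and $A$ independent of $j$. Call the resulting tolerance $\delta_j$. There are at most $2^{dl}$ cubes of that depth and at most $2^j$ factors. Thus, outside an event of expected posterior probability at most $Jn^{-c/2}$,
$$\Delta_j\le M\delta_j\qquad(j\le J).$$

Put $\rho=\lambda^{s/(2s+d)}$ and $l_*=\lfloor\log_2(1/\lambda)/(2s+d)\rfloor$. Then $\rho\asymp2^{-sl_*}\asymp(\lambda2^{dl_*})^{1/2}$, where $\asymp$ denotes equality up to constants.

For $j\le l_*$ and either process, take $l=l_*+\lfloor(l_*-j)/(2s+q)\rfloor$. By (A1),
$$\delta_j\asymp2^{-ls}\asymp\rho\,2^{-s(l_*-j)/(2s+q)}.\tag{B5}$$
Condition (b) follows from (B1), and these $\delta_j$ sum to $O(\rho)$.

For $j=l_*+i$ with $i\ge1$, we take $l=l_*-k$ for some $0\le k\le l_*$. The approximation error in (B1) is then at most
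$$C\rho\,2^{(s-a)k-ai}.\tag{B6}$$

*Proof of Theorems 2 and 3(i).* Take $J=\lceil(2a)^{-1}\log_2n\rceil$. By (B2), the expected posterior probability of an uneven split beyond level $J$ is $O(4^{-J})$.

For $l_*<j\le J$, choose $k=\lfloor\min\{ai/(s+d),\,l_*/2\}\rfloor$. By (A1), $\delta_j\asymp\rho2^{-dk/2}$, which dominates (B6). Condition (a) holds at every level $j\le J$, because $l\ge l_*/2$ and $\delta_j\le C\rho$. Moreover,
$$\sum_{l_*<j\le J}\delta_j\le C\rho\,(1+J2^{-dl_*/4})=O(\rho).$$
Since $2^{-aJ}\le n^{-1/2}$, Theorem 2 follows from (B3). By (B5),
$$\sum_{j\le J}2^{-j}\delta_j\le C\rho\,2^{-sl_*/(2s+q)}+C\rho\,2^{-l_*}\le C\lambda^{s/(2s+q)},$$
so Theorem 3(i) follows from (B4). $\square$

*Proof of Theorem 1(i).* If $s>d+1$, replace $s$ by $d+1$ and enlarge $L$. This leaves $r_n$ unchanged, and ensures that the polynomials in (B1) have degree at most $d\le m$.

Let $J$ be the least integer with $J\ge l_*$ and $2^{-(2a+1)J}\le\tau\lambda$, where $\tau\in(0,1)$ is a small constant. Then $2^{-J}\asymp\lambda^{1/(2a+1)}$. Summing (B2) over all nodes beyond level $J$ gives at most $2^{-J}n^{C\tau}$, which tends to zero for small $\tau$. The last term of (B3) is $O\{\lambda^{a/(2a+1)}\}=O(r_n)$.

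For $l_*<j\le J$, formula (A1) gives $\delta_j\asymp\rho2^{(i-qk)/2}$. Put $\beta=2(s-a)+q$. Then $\delta_j$ dominates (B6) whenever $\beta k\le(2a+1)i$. Since $2s+d=\beta+2a+1$,
$$(2a+1)(J-l_*)=\beta l_*+O(1).$$

If $\beta=0$, only boundedly many such levels occur, and $k=0$ gives a total of $O(\rho)$. If $\beta>0$, take $k=\min\{\lfloor(2a+1)i/\beta\rfloor,l_*\}$. Then $k=(2a+1)i/\beta+O(1)$, and
$$\delta_j\asymp\rho\,2^{i(s-ad)/\beta}.$$

For $s<d$, these terms decrease geometrically and sum to $O(\rho)$. For $s>d$, they increase geometrically. The last has $l=O(1)$, so their sum is of order $(\lambda2^J)^{1/2}\asymp\lambda^{1/3}$. For $s=d$, there are $O(\log n)$ terms of order $\lambda^{1/3}$.

Condition (a) holds throughout, because $j+l\ge l_*$ and $\delta_j\le Cr_n$. The result follows from (B3). $\square$

*Proof of Theorem 3(ii).* On $\mathcal H_x(s,L)$, the true logit at each node has bounded $C^s$ norm in $x$. Choose $J$ with $2^{-J}\asymp\lambda^{s/(2s+q)}$. For $j\le J$, choose $l$ with $2^{-l(2s+q)}\asymp\lambda2^j$. Then
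$$\delta_j\asymp2^{-ls}\asymp(\lambda2^j)^{s/(2s+q)}.$$
Condition (a) holds because $\lambda2^j\le C\lambda^{1/2}$. Condition (b) holds by Taylor's theorem, since $\lceil s\rceil-1\le m$. Finally, $\sum_{j\le J}\delta_j\to0$ and $\sum_{j\le J}2^{-j}\delta_j\le C\lambda^{s/(2s+q)}$, so (B4) applies. $\square$

## APPENDIX C

### *Proofs of the lower bounds*

Take $Q$ uniform, and regard one posterior draw as a randomized estimator. Probabilities in this appendix refer jointly to the data and the draw.

*Unrestricted bounds.* Let $\psi\ne0$ be smooth, be supported in the unit cube, and integrate to zero in its last argument. For $w\asymp\lambda^{1/(2s+d)}$, consider the densities $1+\kappa w^s\psi\{(u-u_k)/w\}$, using a number of order $w^{-d}$ of disjoint translates.

For small $\kappa$, these belong to $\mathcal H(s,L)$ and are separated by a multiple of $w^s$. Their $n$-sample divergences from the uniform law are at most $C\kappa^2\log n$. By Fano's inequality, when $\kappa$ is small every estimator errs by a multiple of $w^s$ with probability at least $1/2$ under one of them.

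For distribution and quantile functions, use $1+\kappa w^s\psi_0\{(x-x_k)/w\}\sin(2\pi y)$ instead, with a smooth bump $\psi_0$ and $w\asymp\lambda^{1/(2s+q)}$.

*Proof of Theorem 1(ii).* It remains to prove the bound with rate $\lambda^{1/3}$. Let $j$ be the least integer with $2^{-3j}\le\tau\lambda$, where $\tau$ is a small constant, and put $K=2^{j-1}$. We compare the uniform conditional density with
$$g^\epsilon(y\mid x)=1+\kappa\sin\{2\pi(y-t_\epsilon)\}\qquad(\epsilon\in E^{j-1}).$$
For a small fixed $\kappa$, all these densities belong to $\mathcal H(s,L)$. Write $\mathrm{pr}_*$ for probability under the uniform density and $\mathrm{pr}_\epsilon$ for probability under $g^\epsilon$.

The density $g^\epsilon$ gives $B_\epsilon$ its uniform mass, but its split at $\epsilon$ differs from $1/2$ by at least $\kappa2^{-j}$ for large $n$. Define
$$F_\epsilon=\left\{\left|\int Y_{\epsilon0}(x)\,dx-1/2\right|>\kappa2^{-j}/2\right\}.$$
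Call a draw accurate if its density is uniformly within $\kappa2^{-j}/4$ of the truth. Under either of the two densities, its split at $\epsilon$ is then within the same distance of the true split. Accuracy under the uniform density therefore excludes every $F_\epsilon$, whereas accuracy under $g^\epsilon$ implies $F_\epsilon$. Put $\alpha_n=\mathrm{pr}_*(\text{no }F_\epsilon\text{ occurs})$.

Let $I_\epsilon=\{i:y_i\in B_\epsilon\}$. Under $\mathrm{pr}_*$, node independence makes the events $F_\epsilon$ conditionally independent given the predictors and all the index sets. The conditional probability $p_\epsilon$ of $F_\epsilon$ depends only on the predictors and $I_\epsilon$.

Call $\epsilon$ safe if $p_\epsilon\le K^{-1/2}$. If more than $K^{3/4}$ nodes are unsafe, the conditional probability that no $F_\epsilon$ occurs is at most $\exp(-K^{1/4})$. The expected proportion of safe nodes is thus at least $\alpha_n-o(1)$. Hence some nonrandom $\epsilon$ satisfies
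$$\mathrm{pr}_\epsilon(\epsilon\text{ is safe})=\mathrm{pr}_*(\epsilon\text{ is safe})\ge\alpha_n-o(1).$$

The posterior at $\epsilon$ depends only on the predictors, $I_\epsilon$ and the responses in $B_\epsilon$. Their joint law under $g^\epsilon$ is unchanged if $g^\epsilon$ is replaced by one outside $B_\epsilon$. The resulting density has squared integral at most $1+C2^{-3j}$. By the Cauchy–Schwarz inequality,
$$\mathrm{pr}_\epsilon(F_\epsilon,\ \epsilon\text{ is safe})\le K^{-1/4}\exp(Cn2^{-3j})\le K^{-1/4}n^{C\tau},$$
which tends to zero for small $\tau$.

The draw is therefore inaccurate with probability at least $\alpha_n-o(1)$ under $g^\epsilon$, and at least $1-\alpha_n$ under the uniform density. The larger of these is at least $1/2-o(1)$, and $2^{-j}\asymp\lambda^{1/3}$. $\square$

## APPENDIX D

### *Proofs of the propositions*

*Proof of Proposition 1.* Walker (2004) proved almost sure Hellinger consistency under two conditions. The truth must be in the Kullback–Leibler support of the prior. Also, for every positive diameter, the model must have a countable partition into sets of at most that Hellinger diameter whose prior probabilities have summable square roots. We verify both for the binary regression at a fixed level $j$, with the law of $U_i$ now arbitrary.

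By martingale convergence, the true success probability is an almost sure limit of dyadic step functions $p_l$. Replace $p_l$ by $\tau+(1-2\tau)p_l$. By bounded convergence, the limiting divergence is at most $-\log(1-2\tau)$, which is arbitrarily small. Every uniform neighbourhood of a bounded dyadic step logit has positive prior probability, as is seen by activating exactly the cubes of one depth. This gives the support condition.

Next, partition the patch functions according to their finite active set and the values of the active $Z_{S\nu}$ rounded to the nearest multiples of $\tau(3/2)^{|\nu|}$. Each class has uniform diameter at most $4^d\tau$. By the Gaussian tail bound, the square roots of the probabilities of the rounded values of one patch have a finite sum $\sigma$. The total sum is at most $\prod_S(1+\sigma\pi_S^{1/2})$, which is finite by (A2). For the node process, take a finite product of these partitions.

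Each level is therefore consistent in total variation. For every $J$, coupling successive digits gives
$$\int_0^1|G_x(y)-G_x^0(y)|\,dy\le2^{-J}+\sum_{j\le J}\sum_{\epsilon\in E^{j-1}}G^0_x(B_\epsilon)\,|Y_{\epsilon0}(x)-Y^0_{\epsilon0}(x)|.$$
Integrate with respect to $Q$ and choose $J$ large. $\square$

*Proof of Proposition 2(i).* By the Borel–Cantelli lemma, almost surely, for all large $n$, some $k\le n\exp(n\gamma_n^2)$ satisfies $\mathrm{KL}(g^0,g_k)\le\gamma_n^2$. Let $J=\lceil\alpha^{-1}\log_2n\rceil$. The index sequence whose first $J$ entries equal $k$, and whose other entries vanish, has prior probability at least $\exp(-CJn\gamma_n^2)$.

This sequence produces the histogram $\bar g_{k,J}$. By the chain rule and the data processing inequality,
$$\mathrm{KL}(g^0,\bar g_{k,J})\le\mathrm{KL}(g^0,\bar g^0_J)+\mathrm{KL}(g^0,g_k)\le C\gamma_n^2.$$
Any likelihood ratio $\mathcal L$ satisfies $E(\log\mathcal L)_-\le n\,\mathrm{KL}+1$. Hence, with probability tending to one, the posterior denominator is at least $\exp\{-(CJ+M_n)n\gamma_n^2\}$.

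The prior $\Pi^*$ is supported on the countably many index sequences with finitely many nonzero entries. The square roots of their probabilities sum to at most $\prod_j(1+2^{-j})\le e$. Since $E\,\mathcal L^{1/2}\le\exp(-nH^2/2)$, the square root of the posterior numerator for $\{H>M_n\gamma_n(\log n)^{1/2}\}$ has mean at most $\exp(1-M_n^2n\gamma_n^2\log n/2)$. Markov's inequality completes the proof. $\square$

*Proof of Proposition 2(ii).* Under $g_\theta$, every split at level $j$ equals $h(-2^{-j}\theta)$. For $j\le J=\lfloor(\log_2n)/4\rfloor$, define
$$A_j(\theta)=\left\{2^{1-j}\sum_{\epsilon\in E^{j-1}}\{Y_{\epsilon0}-h(-2^{-j}\theta)\}^2\le\frac1{400n}\right\}.$$
For $\theta\in[0,1]$, put $\theta'=\theta+2^jn^{-1/2}$. The sets $A=A_j(\theta)$ and $A'=A_j(\theta')$ are disjoint. On their union every split is within $Cn^{-3/8}$ of both true values. The conditional divergence at level $j$ from either truth is therefore at most $C/n$ there.

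Suppose that $\Pi_n(A')\ge\Pi_n(A)>0$, and let $\mathcal L$ be the level-$j$ likelihood ratio under $\theta$. Markov's inequality gives $\int_A\mathcal L\,d\Pi_n\le4\Pi_n(A)$ with probability at least $3/4$. Jensen's inequality and the bound $E(\log\mathcal L)_-\le C$ give $\int_{A'}\mathcal L\,d\Pi_n\ge e^{-4C}\Pi_n(A')$ with probability at least $3/4$. Hence $E_\theta\Pi_n(A^c\mid\mathcal D)\ge c_0$ for a constant $c_0\in(0,1)$. This also holds if $\Pi_n(A)=0$. If $\Pi_n(A')<\Pi_n(A)$, interchange $\theta$ and $\theta'$.

Integrating over $\theta\in[0,1]$ yields
$$\int_0^2E_\theta\Pi_n\{A_j(\theta)^c\mid\mathcal D\}\,d\theta\ge c_0/2.$$
For some $\theta\in[0,2]$, the expected number of levels $j\le J$ at which a posterior draw lies outside $A_j(\theta)$ is therefore at least $c_0J/4$. This number is at least $c_0J/8$ with probability at least $c_0/8$.

Consider such a draw, and suppose that $H^2(g,g_\theta)\le\lambda$. The true masses of the $2^J$ intervals are of order $n^{-1/4}$, so the drawn masses are within a factor two of them. The divergence between the two vectors of masses is then at most $CH^2(g,g_\theta)$. By the chain rule and Pinsker's inequality, it is at least a constant multiple of $J/n$. Every such draw thus has $H^2(g,g_\theta)$ at least a constant multiple of $\lambda$. $\square$
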